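# Nearly Tight Bounds on the Total Misalignment of Learnable Direction Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directional gradient descent replaces the gradient by its projection on a sampled direction. Learnable direction sampling aims to keep this direction aligned with the gradient, but its analysis assumes an exact policy gradient. We ask how much alignment must be lost over a whole run when the sampler sees only $K+1$ directional derivatives per iteration. For smooth convex objectives on $\mathbb R^d$, the loss can be bounded independently of the run length and the condition number. At step size $1/L$ and for $K\ge3$, the least total misalignment that can be guaranteed before the gradient norm falls to a fraction $\rho$ of its initial value is $(d/K)^2\log(1/\rho)$, up to a power of $\log(d/K)$. The lower bound covers all randomized samplers, and the matching sampler queries ahead of the iterate. A simple rule for the mean of a Gaussian sampler, with two queries at the current iterate, attains $\mathcal O(d^3\log(d/\rho))$.

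## 1 Introduction

Forward-only methods are used to train models for which backpropagation needs too much memory (Malladi et al., 2023). They address the problem
$$\min_{x\in\mathbb R^d}f(x)$$
through directional derivatives or their finite-difference approximations. The basic scheme is Directional Gradient Descent (DGD) (Silver et al., 2022):
$$x^{t+1}=x^t-\gamma\,\overline{v^t}\,\langle\overline{v^t},\nabla f(x^t)\rangle,\qquad \overline v=v/\|v\|. \tag{1}$$
Its progress is governed by the *gradient alignment* $C^t=\langle\overline{v^t},\overline{\nabla f(x^t)}\rangle^2$, which has mean $1/d$ for uniform directions.

Parfenov et al. (2026) proposed to draw $v^t$ from $\mathcal N(\mu^t,\varepsilon^2I)$ and to learn the mean $\mu^t$, with alignment as the reward. Their analysis of this method, LDSD, gives constant alignment at a step size of order $1/L$. It uses the exact gradient of the expected reward, which depends on all of $\nabla f(x^t)$. Their implementation uses five samples per iteration.

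Once alignment is a reward, it has a regret: the *total misalignment* $\sum_t(1-C^t)$. How small can this regret be when the sampler pays for its information? One might expect it to grow linearly in time. A single step may change the gradient by its own norm, while $K$ queries reveal only a $K/d$ fraction of the change. We show that convexity rules this out, and we determine the regret up to logarithmic factors.

Write $n=d/K$. Our contributions are the following.

- **A simple sampler.** We give an update of the mean whose expected squared errors sum to at most $85n^3\|\nabla f(x^0)\|^2$ over an infinite run, at any step size $\gamma\le1/L$ (Theorem 1).
- **A nearly optimal sampler.** With queries ahead of the iterate, the total misalignment up to relative accuracy $\rho$ is $\widetilde{\mathcal O}(L\gamma n^2\log(1/\rho))$ (Theorem 2).
- **A matching lower bound.** Every sampler incurs $\Omega(L\gamma n^2\log(1/\rho))$ on some strongly convex objective (Theorem 3).

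## 2 Related Work

### 2.1 Guided directions

Meier et al. (2019) project the gradient on the span of the previous direction and $K$ random ones. Cheng et al. (2021) analyse this rule, and their alignment guarantee is of order $K/(dL\gamma)$. At $\gamma=1/L$ this is the level of uniform sampling. SEGA (Hanzely et al., 2018) maintains a gradient estimate from sketches, with a step size of order $K/(dL)$.

Ghosh et al. (2026) keep a guidance vector and refresh it periodically. For unstructured objectives the refreshes cost as much as ordinary subspace descent, although near a strongly convex minimum one vector can suffice. Ryabchenko et al. (2026) adapt to the quality of externally supplied directional hints. These results do not bound the total misalignment independently of the run length, and we know of no earlier result that does.

### 2.2 Sources of the techniques

Algorithm 1 combines the projection estimator of Meier et al. with a damped SEGA update. Moreau envelopes serve as potentials in Davis and Drusvyatskiy (2019) and, for momentum methods, in Mai and Johansson (2020). Our potential contains the envelope with the opposite sign.

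Algorithm 2 uses proximal steps with a relative error criterion, as in Solodov and Svaiter (1999). Its square-root saving parallels that of Runge–Kutta–Chebyshev schemes on quadratic problems (Eftekhari et al., 2021). The lower bound adapts the classical device of hiding independent bumps on disjoint supports.

## 3 Algorithm and Theoretical Analysis under Local Queries

### 3.1 Notation and Assumptions

Throughout, $1\le K\le d$, $n=d/K$, $0<\gamma\le1/L$ and $\nabla f(x^0)\ne0$.

**Assumption 1.** The function $f$ is convex and $L$-smooth, i.e., $\nabla f$ is $L$-Lipschitz.

A *query* $(x,v)$ returns $\langle v,\nabla f(x)\rangle$. A *$K$-sampler* is a possibly randomized rule that, at each iteration, makes at most $K+1$ adaptive queries, chooses $v^t\neq0$, and observes the step (1). It is *local* if it queries only at $x^t$. For $\rho\in(0,1/2]$ define
$$T_\rho=\inf\{t:\|\nabla f(x^t)\|\le\rho\|\nabla f(x^0)\|\},\qquad \mathcal M_\rho=\sum_{t<T_\rho}(1-C^t).$$
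The time $T_\rho$ may be infinite.

### 3.2 Motivation

A convex $1$-smooth function satisfies the cocoercivity inequality
$$D(x,y):=\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|\nabla f(x)-\nabla f(y)\|^2. \tag{2}$$
For $y=x-s\nabla f(x)$ with $0<s\le2$, expanding the square gives
$$\|\nabla f(y)\|^2\le\|\nabla f(x)\|^2-(2/s-1)\|\nabla f(y)-\nabla f(x)\|^2. \tag{3}$$
So along exact gradient descent, the gradient can turn only by shrinking. This does not yet make it trackable. A stale direction pushes the iterate up the side of a valley, which enlarges and rotates the gradient. The sampler must control this feedback.

### 3.3 Algorithm

**Algorithm 1** (projected LDSD). Set $\mu^0=0$ and $\theta=1/(8n)$, and fix any $\varepsilon>0$. For $t=0,1,\dots$:

1. Sample $v_1,\dots,v_K\sim\mathcal N(\mu^t,\varepsilon^2I)$ independently. Query at $x^t$ along $\mu^t,v_1,\dots,v_K$.
2. Let $P_t$ and $U_t$ be the orthogonal projectors on $\operatorname{span}\{\mu^t,v_1,\dots,v_K\}$ and $\operatorname{span}\{v_k-\mu^t\}_{k\le K}$.
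3. Set $x^{t+1}=x^t-\gamma P_t\nabla f(x^t)$.
4. Set $\mu^{t+1}=\mu^t+\theta\,U_t(\nabla f(x^t)-\mu^t)$.

The answers to the queries determine both updates. Line 3 is the step (1) with $v^t=P_t\nabla f(x^t)$, or with $v^t=v_1$ if that vector vanishes. For $K=1$ the method uses two queries and $\mathcal O(d)$ memory.

### 3.4 The dynamics of gradient alignment

**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies*
$$\mathbb E\sum_{t=0}^\infty\|\nabla f(x^t)-\mu^t\|^2\le85n^3\|\nabla f(x^0)\|^2,\qquad \mathbb E\,\mathcal M_\rho\le430\,n^3\log\frac{14n}\rho .$$

Replacing $(f,\mu)$ by $(\gamma f,\gamma\mu)$, we may take $\gamma=L=1$ in the proof. Put $\beta=16n^2$ and $\alpha=2(\beta+1)$. Let $f_\alpha(z)=\min_u\{f(u)+\|u-z\|^2/(2\alpha)\}$ be the Moreau envelope, and define
$$V(x,\mu)=f(x+\mu)+\tfrac\beta2\|\mu\|^2-f_\alpha\big(x+(\beta+1)\mu\big),\qquad V^t=V(x^t,\mu^t).$$

**Lemma 1.** *Let Assumption 1 hold with $\gamma=L=1$. Then $V(x,0)\le17n^2\|\nabla f(x)\|^2$, and*
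$$\tfrac14\|\nabla f(x)\|^2\le V(x,\mu)\le43n^2\max\{\|\nabla f(x)\|,\|\mu\|\}^2 .$$
*Conditionally on the history before iteration $t$,*
$$\mathbb E\,V^{t+1}\le V^t-\tfrac1{5n}\|\nabla f(x^t)-\mu^t\|^2 .$$

**Intuition.** The usual potential $f(x^t)-\inf f$ is large in a long valley, however easy the valley is to follow. Subtracting the envelope removes the height of the valley and leaves a quantity controlled by the slope. Because the envelope is convex and enters with a minus sign, sampling noise in its argument only helps.

### 3.5 Convergence Guarantees

**Corollary 1.** *In the setting of Theorem 1, let $\overline x^T$ be uniform on $\{x^0,\dots,x^{T-1}\}$. Then*
$$\mathbb E\|\nabla f(\overline x^T)\|^2\le\frac{2(f(x^0)-\inf f)}{\gamma T}+\frac{85n^3\|\nabla f(x^0)\|^2}{T}.$$

**Discussion.** The first term is the dimension-free bound that Parfenov et al. (2026) state for an exact policy gradient and a mean initialized along $\nabla f(x^0)$. On convex objectives, both forms of access can be removed at an additive cost that does not involve the initial gap. The result concerns how closely DGD can imitate gradient descent on each instance. It does not improve the worst-case query complexity of minimization, where accelerated random search is available (Nesterov and Spokoiny, 2017).

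## 4 Look-ahead Framework

A sampler that queries ahead of the iterate can find the bends of a valley before reaching them. This lowers the exponent from three to two.

**Theorem 2.** *Let $K\ge3$ and $1/n\le L\gamma\le1$. There is a deterministic $K$-sampler such that, under Assumption 1 and for all $\rho\in(0,1/2]$,*
$$\mathcal M_\rho\le C\,L\gamma\,n^2\log^5(2n)\log(1/\rho),$$
*where $C$ is an absolute constant.*

Replace $(f,\gamma)$ by $(f/L,L\gamma)$, so that $L=1$. A move from $x$ to $y\ne x$ is the step (1) with $v=x-y$ exactly when
$$\Phi_x(y):=\|x-y\|^2-\gamma\langle\nabla f(x),x-y\rangle=0 .$$
We plan such moves in blocks. Fix an integer $J\ge1$, chosen in the proof, and put
$$M=2^J,\qquad N=M^2,\qquad W=N/\gamma,\qquad \eta=1/(10N).$$
For a block starting at $a$, write $q=\nabla f(a)$, $G=\|q\|>0$ and $r_x=\nabla f(x)-q$. For $1\le\sigma\le N$, the routine $\operatorname{Prox}(m,\sigma)$ returns a point $z$ with
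$$m-z=\sigma(r_z-\xi),\qquad\|\xi\|\le\eta\|r_z\|. \tag{4}$$

**Algorithm 2** (planning one block from $a$).

1. Compute $b=\operatorname{Prox}(a-Nq,N)$ and $\delta=G^2-\|\nabla f(b)\|^2$. The path of level $0$ is the edge $(a,b)$.
2. Call the block *flat* if $\delta\le G^2/(900J)$, and *steep* otherwise.
3. If it is flat, then for $j=0,\dots,J-1$ replace each edge $(x,y)$ of level $j$ by $(x,z)$ and $(z,y)$, where $z=\operatorname{Prox}\big(\frac{x+y}2,N/4^{j+1}\big)$.
4. Append the *exit edge* $(b,\,b-2\nabla f(b))$.
5. Starting from $a$, repeatedly move from the current point $x$ to the first later point $y$ of the path with $\Phi_x(y)=0$. Stop on reaching the exit edge. The final point $a'$ starts the next block.

At each iteration the sampler spends $K-1$ queries on advancing this planner, for which a gradient costs $d$ queries. If the next planned step is ready, the sampler takes it. Otherwise it *waits*: it queries $\partial_1f(x^t)$ and $\partial_2f(x^t)$ and chooses $v^t\perp\nabla f(x^t)$ in the first two coordinates.

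**Lemma 2.** *A block is well defined and has $T\le4W$ steps. It satisfies $\delta\ge0$ and $\|\nabla f(a')\|^2\le G^2-\delta$. Its first $T'$ steps are computed with at most $T'+C_0dMJ^2$ queries, for an absolute constant $C_0$. A flat block has $T\ge W/2$ and total misalignment at most $335\,W\delta/G^2$.*

**Intuition.** For $\gamma=1$, a flat block yields about $N$ steps from about $\sqrt N$ gradients. Planning therefore keeps pace with the iterate once $\sqrt N\approx n$. The misalignment of a block is charged to the relative decrease of the squared gradient norm, and these decreases sum to at most $2\log(1/\rho)$.

## 5 Lower Bound

**Theorem 3.** *There are absolute constants $c,n_0>0$ with the following property. Let $n\ge n_0$, $0<\gamma\le1/L$ and $\rho\in(0,1/2]$. For every $K$-sampler, even one whose queries also return function values, some $L$-smooth strongly convex $f$ has*
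$$\mathbb E\,\mathcal M_\rho\ge c\,L\gamma\,n^2\log(1/\rho).$$
*If convexity is relaxed to $\nabla^2f\succeq-\kappa I$ for any $\kappa>0$, then $\sup_f\mathbb E\,\mathcal M_\rho=\infty$.*

**Discussion.** The instance is a valley with a new random sideways tilt every $\Theta(n)$ steps, which is too often for the sampler to learn the tilts. Convexity limits their size, and this limit produces the factor $n^2$. In the common range of Theorems 2 and 3,
$$\inf_{\text{samplers}}\ \sup_{f}\ \mathbb E\,\mathcal M_\rho=\widetilde\Theta\Big(L\gamma\,\frac{d^2}{K^2}\log\frac1\rho\Big),$$
where $f$ ranges over Assumption 1 and only powers of $\log n$ are hidden.

## 6 Conclusion

On smooth convex objectives, a constant number of directional derivatives per iteration keeps $C^t\ge0.99$ on all but $\widetilde{\mathcal O}(d^2\log(1/\rho))$ of the steps before $T_\rho$, at the full step size. The underlying bound on total misalignment is optimal up to logarithms in the dimension, the query budget and the step size, and its dependence on $\rho$ is exact.

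The optimal sampler stores whole paths, so it is a benchmark and not a memory-efficient method. For local samplers, our results place the exponent of $n$ between two and three, and we leave its value open.

## Appendix A: Missing proofs

Auxiliary notation is local to each subsection.

### A.1 The local sampler

**Proof of Lemma 1.** Write $g=\nabla f(x)$ and $z=x+(\beta+1)\mu$. Recall that $f_\alpha$ is convex and differentiable, and that $q=\nabla f_\alpha(z)$ satisfies $q=\nabla f(z-\alpha q)$.

**STEP I: size of the potential.** Smoothness and convexity give
$$f(x+\mu)\le f(x)+\langle g,\mu\rangle+\tfrac12\|\mu\|^2,\qquad f_\alpha(z)\ge f(x)+(\beta+1)\big(\langle g,\mu\rangle-\|g\|^2\big).$$
Hence
$$V\le-\beta\langle g,\mu\rangle+\tfrac{\beta+1}2\|\mu\|^2+(\beta+1)\|g\|^2,$$
which yields both upper bounds.

For the lower bound, test the envelope at $u=x-g$, where $f(u)\le f(x)-\frac12\|g\|^2$. Together with $f(x+\mu)\ge f(x)+\langle g,\mu\rangle$, this gives
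$$V\ge\tfrac{\beta-1}4\|\mu\|^2+\tfrac12\langle g,\mu\rangle+\Big(\tfrac12-\tfrac1{4(\beta+1)}\Big)\|g\|^2\ge\tfrac14\|g\|^2 .$$
The last inequality uses $\beta\ge16$ and $\frac12\langle g,\mu\rangle\ge-\frac18\|g\|^2-\frac12\|\mu\|^2$.

**STEP II: one iteration.** Drop the index $t$ and mark the next iterate by $+$. Put
$$e=g-\mu,\qquad w=\mu-q,\qquad \Delta=\theta Ue,\qquad s=-(P-\theta U)e .$$
Since $P\mu=\mu$, we have $\mu^+=\mu+\Delta$, $x^++\mu^+=x+s$ and $z^+-z=s-\mu+\beta\Delta$. Smoothness and convexity give
$$f(x+s)-f(x+\mu)\le\langle g,s-\mu\rangle+\tfrac12\|s\|^2,\qquad f_\alpha(z^+)-f_\alpha(z)\ge\langle q,s-\mu+\beta\Delta\rangle .$$
Therefore
$$V^+-V\le\langle g-q,s-\mu\rangle+\beta\langle w,\Delta\rangle+\tfrac12\|s\|^2+\tfrac\beta2\|\Delta\|^2 .$$

The choice of $\alpha$ makes $x-(z-\alpha q)=(\beta+1)(2q-\mu)$. By (2), $\langle g-q,2q-\mu\rangle\ge0$. Adding this quantity to the right-hand side and using $g-q=e+w$, we obtain
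$$V^+-V\le\langle e+w,s-2w\rangle+\beta\langle w,\Delta\rangle+\tfrac12\|s\|^2+\tfrac18\|Ue\|^2 .$$
Rotation invariance gives $\mathbb EU=I/n$, so $\beta\,\mathbb E\Delta=2e$ and the terms $\langle w,e\rangle$ cancel in expectation. Since $\langle w,s\rangle-2\|w\|^2\le\frac18\|s\|^2$,
$$\mathbb EV^+-V\le\mathbb E\big[\langle e,s\rangle+\tfrac58\|s\|^2+\tfrac18\|Ue\|^2\big].$$
The range of $U$ lies in that of $P$, so $(1-\theta)U\preceq P-\theta U\preceq I$. Thus $\|s\|^2\le-\langle e,s\rangle$ and $-\langle e,s\rangle\ge\frac78\|Ue\|^2$. It follows that
$$\mathbb EV^+-V\le-\tfrac{13}{64}\,\mathbb E\|Ue\|^2\le-\frac{\|e\|^2}{5n}.\qquad\square$$

**Proof of Theorem 1.** The first bound follows by summing the last inequality of Lemma 1, since $V^t\ge0$ and $V^0\le17n^2\|\nabla f(x^0)\|^2$.

Let $m_t$ be the squared sine of the angle between $\mu^t$ and $\nabla f(x^t)$, with $m_t=1$ if either vanishes. Then $1-C^t\le m_t$ and
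$$\|\nabla f(x^t)-\mu^t\|^2\ge m_t\max\{\|\nabla f(x^t)\|,\|\mu^t\|\}^2\ge\frac{m_tV^t}{43n^2}.$$
By Lemma 1,
$$X_t=\frac{V^t}{V^0}\exp\Big(\frac1{215n^3}\sum_{i<t}m_i\Big)$$
is a nonnegative supermartingale with $X_0=1$. Ville's inequality gives $\Pr(X\ge u)\le1/u$ for $X=\sup_tX_t$, so $\mathbb E\log X\le1$.

For $t<T_\rho$, Lemma 1 gives $V^t/V^0\ge\rho^2/(68n^2)$. Hence
$$\mathcal M_\rho\le1+215n^3\big(\log X+\log(68n^2/\rho^2)\big),$$
and taking expectations proves the second bound. $\square$

**Proof of Corollary 1.** Write $g^t=\nabla f(x^t)$. Because $\mu^t$ lies in the range of $P_t$, we have $\|g^t\|^2\le\|P_tg^t\|^2+\|g^t-\mu^t\|^2$. Smoothness gives $\frac\gamma2\|P_tg^t\|^2\le f(x^t)-f(x^{t+1})$. Sum over $t$ and apply Theorem 1. $\square$

### A.2 The look-ahead sampler

**Proof sketch of Lemma 2.** An energy attached to the edges is almost non-increasing under subdivision. It bounds the average gradient error along the path, and it controls the direction and slope of every edge. These bounds allow DGD to follow the path.

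**Proof of Lemma 2.** Write $g_x=\nabla f(x)$.

**STEP I: cost of the path.** The function $F(z)=f(z)-\langle q,z\rangle+\|z-m\|^2/(2\sigma)$ is $1/\sigma$-strongly convex and $2$-smooth. Let $z^*$ be its minimizer. After $k$ steps from $m$, Nesterov's method satisfies (Bubeck, 2015, Theorem 3.18)
$$F(z)-F(z^*)\le\tfrac32\|m-z^*\|^2e^{-k/\sqrt{2\sigma}}.$$
So $\mathcal O(J\sqrt\sigma)$ gradients give $\|z-z^*\|\le\frac\eta{8\sigma}\|m-z^*\|$, and then $\|m-z^*\|\le2\|m-z\|$. For $\xi=\nabla F(z)$ we have $m-z=\sigma(r_z-\xi)$ and
$$\|\xi\|\le2\|z-z^*\|\le\tfrac\eta2\|r_z-\xi\|,$$
which implies (4). Line 1 and each level of Line 3 thus use $\mathcal O(MJ)$ gradients. The path costs $\mathcal O(dMJ^2)$ queries.

**STEP II: energy.** For an edge $(x,y)$ of level $j$, set
$$\mathcal E_j(x,y)=\frac{4^j}ND(x,y)+\frac{\|r_x\|^2+\|r_y\|^2}2 ,$$
and let $E_j$ be the average over the $2^j$ edges.

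At level $0$, we have $r_a=0$, $a-b=N(g_b-\xi)$ and $-2\langle r_b,g_b\rangle=\delta-\|r_b\|^2$. Hence
$$D(a,b)/N\le\delta/2-(\tfrac12-\eta)\|r_b\|^2.$$
This shows that $\delta\ge0$ and $(1-2\eta)E_0\le\delta/2$.

Now let $z$ subdivide an edge $(x,y)$ of level $j$, and put $m=(x+y)/2$ and $\tilde r=(r_x+r_y)/2$. Direct expansion gives
$$D(x,z)+D(z,y)=\tfrac12D(x,y)-2\langle r_z-\tilde r,m-z\rangle .$$
Here $m-z=N4^{-j-1}(r_z-\xi)$, and
$$2\langle r_z-\tilde r,r_z-\xi\rangle=\|r_z\|^2-\|\tilde r\|^2-\|\xi\|^2+\|r_z-\tilde r-\xi\|^2 .$$
Using $\|\tilde r\|^2\le(\|r_x\|^2+\|r_y\|^2)/2$, we obtain
$$\|r_z\|^2\le\mathcal E_{j+1}(x,z)+\mathcal E_{j+1}(z,y)\le2\mathcal E_j(x,y)+\eta^2\|r_z\|^2 .$$
Therefore $(1-\eta^2)E_{j+1}\le E_j$. Since $2\eta+J\eta^2\le1/2$, at every level
$$E_j\le\delta,\qquad \|r_y\|^2\le2^{j+1}\delta,\qquad\|r_z\|^2\le2^{j+1}\delta. \tag{5}$$

**STEP III: directions and slopes.** For an edge of level $j$, define its velocity $p=2^j(x-y)/N$ and its slope $S(x,y)=\langle g_y,p\rangle$. At level $0$ the velocity is $p_0=q+r_b-\xi$, and $\|r_b\|^2\le2\delta$. Thus
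$$\|p_0-q\|\le1.6\sqrt\delta,\qquad S(a,b)\ge G^2-3G\sqrt\delta .$$

The children $(x,z)$ and $(z,y)$ have velocities $p+w$ and $p-w$, where $w=2^{-j-1}(r_z-\xi)$. By (5), $\|w\|\le1.1\cdot2^{-(j+1)/2}\sqrt\delta$. Their slopes satisfy
$$S(z,y)=S(x,y)-\langle g_y,w\rangle,\qquad S(x,z)\ge S(z,y)+2\langle g_z,w\rangle,$$
the latter because $D(z,y)\ge0$. Each level thus lowers the slope by at most $3\|w\|(G+\sqrt{2^{j+1}\delta})$. Summing over the levels shows that, in a flat block, every edge before the exit edge has
$$\|p-q\|\le5\sqrt\delta\le G/6,\qquad S\ge G^2-11G\sqrt\delta-4J\delta\ge G^2/2. \tag{6}$$
The first bound also holds with $g_b$ in place of $p$.

In a steep block, $\delta>0$ gives $p_0\ne0$. Moreover $\|\xi\|\le\eta\|a-b\|=\|p_0\|/10$, so $\langle g_b,p_0\rangle\ge0.9\|p_0\|^2$.

By convexity, $\langle g_x,p\rangle$ is smallest at the end of an edge. So in both cases, for each point $x$ on a non-exit edge with velocity $p$,
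$$\langle g_x,p\rangle\ge\|p\|^2/3>0,\qquad\langle g_b,p\rangle>0. \tag{7}$$

**STEP IV: the walk.** By (7), $\langle g_b,\cdot\rangle$ strictly decreases along the path, and $\Phi_x$ is negative just after $x$. Consider the endpoint $y=b-2g_b$. Put $o=x-b$ and $u=o-(g_x-g_b)$. Then $\langle g_b,o\rangle\ge0$, and (2) gives $\langle u,o\rangle\ge\|u\|^2$. Hence
$$\Phi_x(y)\ge\gamma\langle x-y-g_x,x-y\rangle=\gamma\langle u+g_b,o+2g_b\rangle\ge\gamma\big(\|u+g_b\|^2+\|g_b\|^2\big)>0 .$$
So the next point in Line 5 exists and differs from $x$. Finding it takes one query at $x$ along the current edge, and one more for each vertex passed. At most $M$ vertices are passed in total, which proves the query bound.

By (7), a step that stays on an edge advances by at least $\gamma\|p\|/3$. In a flat block each non-exit edge has length $M\|p\|$, so at most $4M/\gamma$ steps start on it. In a steep block the single such edge has length $N\|p\|$. In both cases $T\le4W$.

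Finally, $a'=b-sg_b$ for some $s\in[0,2]$, so (3) gives $\|\nabla f(a')\|^2\le\|g_b\|^2=G^2-\delta$.

**STEP V: flat blocks.** Let $x$ lie on an edge $(x',y')$ of level $J$. By (2) and monotonicity of the gradient along the edge,
$$\|g_x-g_{y'}\|^2\le D(x,y')\le D(x',y').$$
Since $4^J=N$, this gives $\|r_x\|^2\le4\mathcal E_J(x',y')$. Summing over the starting points of all steps and using (5),
$$\sum_x\|r_x\|^2\le\frac{4M}\gamma\cdot4M\delta=16W\delta. \tag{8}$$

Each step is parallel to a convex combination $\tilde p$ of edge velocities and $g_b$. By (6), its misalignment is at most
$$\frac{\|g_x-\tilde p\|^2}{\|\tilde p\|^2}\le\frac{36}{25G^2}\big(2\|r_x\|^2+50\delta\big).$$
By (8) and $T\le4W$, these terms sum to at most $335W\delta/G^2$.

A step has length at most $\gamma\|g_x\|\le\gamma\big(\frac32G+\|r_x\|^2/(2G)\big)$. The total displacement is $\|Np_0+sg_b\|\ge\frac56NG$. With (8) this gives $\frac32T+8W\delta/G^2\ge\frac56W$, so $T\ge W/2$. $\square$

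**Proof of Theorem 2.** Let $J$ be the least positive integer with $2^J\ge2C_0\gamma dJ^2/(K-2)$. Since $d/(K-2)\le3n$ and $1\le\gamma n\le n$,
$$J=\mathcal O(\log(2n)),\qquad W=\mathcal O(\gamma n^2\log^4(2n)),\qquad C_0dMJ^2\le(K-2)W/2 .$$
By Lemma 2, a complete flat block costs at most $K-1$ queries per step. The first $T'$ steps of any block cost at most $(K-1)(T'+W/2)$.

Fix $t<T_\rho$ and consider the blocks fully executed before iteration $t$. They satisfy $G_{i+1}^2\le G_i^2-\delta_i$ and $G_{i+1}>\rho G_0$. Hence
$$\sum_i\delta_i/G_i^2\le\sum_i\log(G_i^2/G_{i+1}^2)\le2\log(1/\rho).$$
The number $R$ of steep blocks among them is therefore at most $1800J\log(1/\rho)$.

Suppose the sampler waits at some iteration up to $t$, after $k$ planned steps and $w$ earlier waits. The planner has made $(K-1)(k+w+1)$ queries without producing step $k+1$. That step needs at most $(K-1)(k+1+(R+1)W/2)$ queries. So $w<(R+1)W/2$, and there are at most $(R+1)W$ waits.

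Charge misalignment $1$ to every wait, and to every step of a steep block or of the current block. Lemma 2 then gives
$$\sum_{i\le t}(1-C^i)\le670W\log(1/\rho)+5(R+1)W=\mathcal O\big(WJ\log(1/\rho)\big).$$
This holds for every $t<T_\rho$, which proves the theorem. $\square$

### A.3 The lower bound

**Proof of Theorem 3.** Put $\lambda=L\gamma\le1$. It suffices to construct a $\lambda$-smooth $f$ for step size $1$ and then divide it by $\gamma$. Fix $H\ge1$, where $H=1$ will give the convex case. Set
$$\Lambda=\log\frac1\rho,\quad k=\Big\lfloor\frac{d-1}{64}\Big\rfloor,\quad\ell=\frac k{176(K+2)},\quad B=H\lambda\ell^2\Lambda,\quad Y_*=1+32B .$$
For $n_0$ large, $\ell\ge3$ and $\ell=\Omega(n)$. We show that $\mathbb E\mathcal M_\rho=\Omega(B)$.

Below, $S$ is sufficiently large in terms of these parameters only, and $A=\ell\sqrt{H\lambda/S}\le1$.

**STEP I: the instance.** Write $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$, and translate coordinates so that $x^0=(S,0)$. Let
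$$Q=\lfloor S\Lambda/(10\ell)\rfloor-1\ge S\Lambda/(11\ell),\qquad a_i=e^{-5\ell i/S}\quad(1\le i\le Q).$$
*Cell* $i$ is the interval $|s-Sa_i|\le2\ell a_i$, and its *plateau* is $|s-Sa_i|\le\ell a_i$. For large $S$ the cells are disjoint and lie in $(S\sqrt\rho,S)$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. For a unit vector $\xi$, let
$$\varphi_\xi(u,w)=c_0\,\psi(u)\,\psi(\|w\|)\,\langle\xi,w\rangle .$$
A small absolute constant $c_0>0$ ensures $\|\nabla\varphi_\xi\|\le1/100$ and $\|\nabla^2\varphi_\xi\|_{\rm op}\le1/4$ in every dimension. With independent uniform unit vectors $\xi_i\in\mathbb R^{d-1}$, define
$$f(s,y)=\frac{s^2}{2S}+\frac\lambda4\|y\|^2+\sum_{i=1}^Q\frac{A^2a_i^2}\lambda\,\varphi_{\xi_i}\Big(\frac{s-Sa_i}{\ell a_i},\frac{\lambda y}{Aa_i}\Big).$$
The supports are disjoint, so
$$\operatorname{diag}\Big(\frac{1-H/4}S,\frac\lambda4I\Big)\preceq\nabla^2f\preceq\operatorname{diag}\Big(\frac{1+H/4}S,\frac{3\lambda}4I\Big).$$
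Thus $f$ is $\lambda$-smooth for large $S$, and it is strongly convex when $H=1$. For any fixed $H$, its negative curvature tends to zero as $S\to\infty$.

For $s>0$ put $\sigma=s/S$ and $Y=\lambda\|y\|/\sigma$. In cell $i$ we have $|\sigma/a_i-1|\le2\ell/S$. For large $S$, the gradient bound on $\varphi_\xi$ gives
$$|\partial_sf-\sigma|\le\frac\sigma{20},\qquad\Big\|\nabla_yf-\frac\lambda2y\Big\|\le\frac{A\sigma}{50},\qquad\|\nabla f\|\le\sigma\Big(1.1+\frac Y2\Big). \tag{9}$$

Let $T$ be the first time with $s_t\le S\sqrt\rho$. Since $\|\nabla f(x^0)\|=1$ and $0.95\sqrt\rho>\rho$, we have $T\le T_\rho$. Put $m_t=1-C^t$ and $\mathcal M=\sum_{t<T}m_t\le\mathcal M_\rho$.

**STEP II: information.** Call each query and each pair $(x^t,v^t)$ a *probe*. There are at most $K+2$ probes per iteration, and their answers together with the sampler's randomness determine the run. A probe at $(s,y)$ along $(v_s,v_y)$ depends on $\xi_i$ only if $s$ is in cell $i$, and then only through $\langle\xi_i,y\rangle$ and $\langle\xi_i,v_y\rangle$.

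Consider the first $\lceil2S\Lambda\rceil$ iterations. Let $\Pi_i$ project on the span of the vectors $y,v_y$ from the first $k$ probes in cell $i$, or from all of them if there are fewer.

Condition on the sampler's randomness and on all $\xi_j$ with $j\neq i$. These vectors are then at most $2k$ adaptive linear measurements of $\xi_i$. Orthonormalize them and pad to exactly $2k$. After $j$ measurements, the unmeasured part of $\xi_i$ is conditionally uniform on a sphere in a space of dimension $d-1-j$. The next measurement captures, in expectation, a fraction $1/(d-1-j)$ of its squared norm. By induction,
$$\mathbb E\|\Pi_i\xi_i\|^2\le2k/(d-1)\le1/32 .$$
Call cell $i$ *exposed* if $\|\Pi_i\xi_i\|^2>1/2$. Two applications of Markov's inequality show that, with probability at least $1/2$, at most $Q/8$ cells are exposed.

We prove $\mathcal M=\Omega(B)$ on this event. We may assume $\mathcal M\le B$.

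**STEP III: the iterate stays near the axis.** The update is $x^{t+1}=x^t-\nabla f(x^t)+e_t$ with $\|e_t\|=\sqrt{m_t}\,\|\nabla f(x^t)\|$. While $Y_t\le Y_*$, (9) gives $|s_{t+1}-s_t|\le2Y_*\sigma_t$. Hence $|\log(s_{t+1}/s_t)|\le\nu:=4Y_*/S$, and
$$Y_{t+1}\le e^\nu\,\Gamma(Y_t,m_t),\qquad\Gamma(Y,m)=\Big(1-\frac\lambda2\Big)Y+\frac{\lambda A}{50}+\lambda\sqrt m\Big(1.1+\frac Y2\Big).$$
The function $\Gamma$ is increasing in $Y$. Take $S$ so large that $(e^\nu-1)(Y_*+2)\le\lambda/50$.

For $Z\ge1$ we always have $\Gamma(Z,m)\le Z+1.12\lambda$, and $\Gamma(Z,m)\le Z-0.08\lambda$ when $m\le1/16$. So $\max\{Y_t,1\}$ can grow only when $m_t>1/16$, and then by at most $2$. There are at most $16B$ such steps. By induction, $Y_t\le Y_*$ up to time $T$.

Next fix $\alpha\in[A,1]$ and put $Z_t=\max\{Y_t,\alpha/4\}$. The same recursion gives
$$Y_{t+1}\le Z_t\exp\big(\lambda(-0.4+5\sqrt{m_t}/\alpha)\big)\le Z_t\exp\big(\lambda(-0.2+32m_t/\alpha^2)\big).$$
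If $Y_t>\alpha/2$, then also $\alpha/4\le Z_te^{-0.2\lambda}$. Therefore
$$\log(Z_{t+1}/Z_t)\le\lambda\big(32m_t/\alpha^2-0.2\cdot\mathbf 1\{Y_t>\alpha/2\}\big).$$
Since $Z_t\ge Z_0=\alpha/4$, summing gives
$$\#\{t<T:Y_t>\alpha/2\}\le160\,\mathcal M/\alpha^2. \tag{10}$$

**STEP IV: most cells are crossed steadily and with few probes.** Call step $t<T$ *calm* if $Y_t\le1/2$ and $m_t\le1/16$. By (10), at most $176B$ steps are not calm. By (9), a calm step decreases $s$ by an amount in $[\sigma_t/2,\,1.35\sigma_t]$. For $t<T$ it follows that
$$-\frac\Lambda2<\log\frac{s_t}S\le-\frac{t-176B}{2S}+176B\nu .$$
Hence $T\le2S\Lambda$ for large $S$. Discard the following cells.

- The exposed cells, of which there are at most $Q/8$.
- The cells that receive more than $k$ probes before time $T$. There are at most $2S\Lambda(K+2)/k=S\Lambda/(88\ell)\le Q/8$.
- The cells met by the interval between $s_t$ and $s_{t+1}$ for a step that is not calm. The cells have spacing $5\ell/S$ in $\log s$, so there are at most $176B(Y_*+2)\le Q/8$ of these for large $S$.

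At least $Q/2$ cells remain. The trajectory crosses each remaining cell $i$ by calm steps, which change $s$ by at most $1.5a_i$. It therefore has at least $\lfloor4\ell/3\rfloor\ge\ell$ iterates in the plateau.

**STEP V: counting.** Take such an iterate with $Y_t\le A/2$. Both cutoffs equal $1$ there, so
$$\nabla_yf(x^t)=\tfrac\lambda2y_t+c_0Aa_i\xi_i .$$
The pair $(x^t,v^t)$ is among the first $k$ probes of the cell, so $y_t$ and $v^t_y$ lie in the range of $\Pi_i$. As $\nabla f(x^t)-e_t$ is parallel to $v^t$,
$$\|e_t\|^2\ge c_0^2A^2a_i^2\|(I-\Pi_i)\xi_i\|^2\ge c_0^2A^2a_i^2/2 .$$
By (9), $\|\nabla f(x^t)\|^2\le2a_i^2$, so $m_t\ge c_0^2A^2/4$. The other plateau iterates are counted by (10) with $\alpha=A$. Altogether,
$$\frac{Q\ell}2\le\Big(160+\frac4{c_0^2}\Big)\frac{\mathcal M}{A^2}.$$
Since $Q\ell A^2\ge B/11$, we obtain $\mathcal M=\Omega(B)$ with probability at least $1/2$.

Averaging over the $\xi_i$ yields a fixed $f$ with $\mathbb E\mathcal M_\rho\ge cH\lambda n^2\Lambda$. Taking $H=1$ proves the first claim. Taking $H$ arbitrarily large, and then $S$ large, proves the second. $\square$
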